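# Exact learning curves and optimum step size of the Elo algorithm with Gaussian skills

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard stochastic model of the Elo algorithm in round-robin tournaments assumes Gaussian skills and predicts, through a linearization, an exponential learning curve. This paper analyzes the same model without linearizing or capping the ratings. We determine the mean-square deviation and the mean excess loss up to a factor that tends to one as the step size decreases, uniformly in the numbers of teams and games. The transient is not exponential. It is asymptotic to a lognormal Laplace transform. After about $t$ games per team, the optimum step size is of order $t^{-1}\sqrt{\ln t}\,e^{\sqrt{2V\ln t}}$, where $V=vM/(M-1)$, $v$ is the skill variance and $M$ is the number of teams. We find the leading constant for small and large leagues. The step size that is best for prediction is smaller by the factor $e^{-V}$.

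## 1. Introduction

Rating systems turn the results of paired comparisons into one number per competitor. The Elo algorithm [1] does so with a single tuning parameter, the step size $\beta$. To choose $\beta$ for a tournament of given length, one needs the learning curve, that is, the error as a function of the number $k$ of games.

Zanco, Szczecinski, Kuhn and Seara [2] proposed such a curve for $M$ teams with Gaussian skills. They replace the loss by a quadratic and the Fisher information matrix by its average, and obtain the mean-square deviation (MSD)

$$\bar d_k\approx \alpha_2^k(\bar d_0-\bar d_\infty)+\bar d_\infty .\tag{1}$$

For small $\beta$, their constants satisfy $\bar d_\infty\approx(M-1)\beta/2$ and $\alpha_2^k\approx e^{-2\bar h\beta t}$. Here $t=2k/(M-1)$ and $\bar h$ is the mean curvature of the loss. From (1) they derive the mean loss, time constants and an optimum step size. These approximations are developed further in [3].

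The rigorous literature treats other quantities. Jabin and Junca [4] obtain exponential convergence in a deterministic mean-field model with compactly supported data. Aldous [5] establishes convergence to a stationary law, and Junca [6] studies contractive variants. Olesker-Taylor and Zanetti [7] bound the error of capped Elo, with constants exponential in the cap; see [8] for varying skills. Nozawa [9] finds the order of the rating variance under rating-based matching with bounded skills.

The closest rigorous work is that of Cortez and Tossounian [10]. For uncapped Elo with fixed skills, they prove exponential convergence at a league-dependent rate. They also bound the stationary error by $O(\sqrt\beta)$, with a constant that depends on the largest skill. These bounds do not determine the learning curve or the optimum step size, and they are not uniform over Gaussian skills.

Working in the model of [2], this paper

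i) bounds the distance of the MSD and of the excess loss from explicit expressions, for all $M$, $k$ and $\beta\le1$ (Theorem 2);

ii) finds the exact asymptotics of the transient, uniformly in $M$ (Theorem 1); and

iii) determines the optimum step size for both criteria (Theorem 3).

For example, let $\eta$ be the home-field advantage. If $\beta\to0$, $\beta t\to\infty$ and $M/\ln^2(\beta t)\to\infty$, then (1) is replaced by

$$\frac{\bar d_k}{M}\sim\frac\beta2+\frac{2}{\sqrt W}\exp\Big(-\frac{W^2+2W}{2v}\Big),\qquad We^W=2ve^{v/2}\cosh(\eta)\,\beta t .\tag{2}$$

Several tools are borrowed. Coupling two copies of Elo through the same games comes from [5, 7, 10]. Stationarity identities for constant-step stochastic gradient methods are standard [11]. The truncation in Section 3.4 is a weak Poincaré argument [12]. The Lambert-function approximation of the lognormal Laplace transform is from [13], and sums of lognormals are treated in [14]. Slow relaxation caused by rare configurations is familiar from disordered systems [15].

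Section 2 states the problem, Section 3 contains the analysis, and Section 4 draws the consequences for design. Section 5 concludes. Theorem 1 is proved in the appendices.

We write $|f|$ for the Euclidean norm of a vector, $\operatorname{avg}$ for an arithmetic mean, and $\operatorname{osc}$ for maximum minus minimum. For a random vector, $\|f\|_q=(\mathbb E\operatorname{avg}_m|f_m|^q)^{1/q}$. The symbol $\sim$ between two quantities means that their ratio tends to one. Positive constants $c,C$ depend only on $v$, $\eta$ and moment orders, unless stated otherwise. Throughout,

$$n=M-1,\qquad V=vM/n,\qquad \chi=\cosh\eta,\qquad t=2k/n .$$

## 2. Problem statement

### 2.1. Rating model

Let $M\ge2$, $v>0$ and $\eta\in\mathbb R$. Let $\xi_1,\dots,\xi_M$ be independent $\mathcal N(0,v)$ variables. Only differences of skills are identifiable, so the true skills are $\theta^*_m=\xi_m-\bar\xi$, where $\bar\xi=\operatorname{avg}\xi$.

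As in [2], each game is played by an independent, uniformly drawn ordered pair $(i,j)$ of distinct teams. Its scheduling vector is $x_k=e_i-e_j$. Given the skills and the schedule, the outcomes $y_k\in\{0,1\}$ are independent, with

$$\Pr\{y_k=1\}=\sigma(z_k),\qquad z_k=x_k^{\mathsf T}\theta^*+\eta,\qquad \sigma(z)=\frac1{1+e^{-z}} .$$

### 2.2. Rating algorithm and performance metrics

The Elo algorithm is

$$\theta_{k+1}=\theta_k+\beta\,[y_k-\sigma(x_k^{\mathsf T}\theta_k+\eta)]\,x_k,\qquad\theta_0=0.\tag{3}$$

Put $\Delta_z(s)=\sigma(z+s)-\sigma(z)$ and $K_z(s)=\int_0^s\Delta_z(r)\,dr$. Then $K_z(s)$ is the expected extra logarithmic loss caused by an error $s$ in the log-odds. The MSD and the mean excess loss are

$$\bar d_k=\mathbb E|\theta_k-\theta^*|^2,\qquad \bar\ell_{\mathrm{ex},k}=\mathbb E\,K_{z_k}\big(x_k^{\mathsf T}(\theta_k-\theta^*)\big).\tag{4}$$

As in [2], these expectations include the skills. We write $x$, $z$ and $w=\sigma'(z)$ for a fresh game, $\mathbb E_x$ for the average over $x$ alone, and $\bar h=\mathbb Ew$.

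## 3. Proposed stochastic analysis

We split the error into a deterministic transient, a stationary fluctuation and a remainder.

### 3.1. Elementary bounds

Since $|\sigma''|\le\sigma'\le1/4$,

$$\frac{\sigma'(z)}{1+|s|}\le\frac{\Delta_z(s)}{s}\le\frac14,\qquad|\Delta_z(s)-\sigma'(z)s|\le s^2,\qquad 2\Delta_z(s)^2\le K_z(s).\tag{5}$$

The win probability averaged over the two venues is $p(s)=\frac12[\sigma(s+\eta)+\sigma(s-\eta)]$. It satisfies $p(s)+p(-s)=1$, $|p''|\le p'$, and

$$p'(s)\ge ce^{-|s|},\qquad p(s),\,p'(s)\in[\chi e^s-Ce^{2s},\ \chi e^s].\tag{6}$$

For zero-sum vectors $f,g$ and $q\ge1$,

$$\mathbb E_x[(x^{\mathsf T}f)(x^{\mathsf T}g)]=\tfrac2nf^{\mathsf T}g,\qquad\operatorname{avg}|f_m|^q\le\mathbb E_x|x^{\mathsf T}f|^q\le2^q\operatorname{avg}|f_m|^q.\tag{7}$$

Finally, $z$ has law $\mathcal N(\eta,2v)$, so every moment of $1/w$ is bounded independently of $M$.

### 3.2. Mean behavior of the skills

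On the time scale $\tau=\beta t$, the drift of (3) defines the flow

$$\vartheta_i'=\frac1M\sum_j\,[p(\xi_i-\xi_j)-p(\vartheta_i-\vartheta_j)],\qquad\vartheta(0)=0.\tag{8}$$

Let $b=\vartheta-\theta^*$ and $B=x^{\mathsf T}b$. Then $b'=-\frac n2\mathbb E_x[x\Delta_z(B)]$. Equivalently,

$$b_i'=\frac1M\sum_ja_{ij}(b_j-b_i),\qquad\frac{ce^{-|\xi_i-\xi_j|}}{1+|b_i-b_j|}\le a_{ij}=a_{ji}\le\frac14,\tag{9}$$

where $a_{ij}$ is the mean of $p'$ between $\xi_i-\xi_j$ and $\vartheta_i-\vartheta_j$.

By (9), $\operatorname{osc}b$ is nonincreasing, and so is the sum over $i$ of any convex function of $b_i$. Hence all exponential moments of $b_i$ and $B$ are bounded uniformly in $M$ and $\tau$. Also $|b_i'|\le1$ and $\|b''\|_q\le\|b'\|_q\le\|b\|_q$.

Define the two transients

$$\Phi(\tau)=\|b(\tau)\|_2^2,\qquad\Omega(\tau)=\mathbb E\,K_z(B(\tau)).$$

Both are nonincreasing, the second because (8) is a gradient flow of $\mathbb E_xK_z(B)$. By (5) and (7),

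$$-\Phi'=\tfrac nM\,\mathbb E[B\Delta_z(B)]\le\Phi/2,\qquad\text{so}\qquad\Phi(\tau)\ge\tfrac v2e^{-\tau/2}.\tag{10}$$

Their decay is governed by the relaxation rate of an exceptionally strong team. Put

$$\lambda=\frac\chi n\sum_{j=2}^Me^{\xi_j-\xi_1},\qquad\Psi(\tau)=\mathbb Ee^{-2\lambda\tau}.$$

Let $\Lambda_V(y)=\mathbb E\exp(-ye^X)$, where $X$ has law $\mathcal N(0,V)$. Set $\kappa_2=1/2$, and $\kappa_M=2n/M$ for $M\ge3$.

**Theorem 1.** *Let $\tau\to\infty$ and $L=\ln\tau$. Uniformly in $M\ge2$,*

$$\Phi(\tau)\sim\kappa_M\Psi(\tau),\qquad\Omega(\tau)=L^{O(1)}\,\Phi(\tau)/\tau.\tag{11}$$

*Moreover, the following hold.*

*(a) $\Psi(\tau)=\Lambda_V(2\chi S_*\tau)$ for a number $S_*=S_*(M,\tau)\in[1,e^{v/2}]$. In particular, $\ln\Phi(\tau)\sim-L^2/(2V)$. We have $S_*\to1$ if $M/L\to0$, and $S_*\to e^{v/2}$ if $M/L\to\infty$.*

*(b) Uniformly for $a$ in compact subsets of $(0,\infty)$,*

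$$\ln\Phi(a\tau)-\ln\Phi(\tau)=-(L/V)(\ln a+o(1)).$$

*(c) If $M/L^2\to\infty$, then*

$$\Phi(\tau)\sim2W^{-1/2}e^{-(W^2+2W)/(2v)},\qquad We^W=2v\chi e^{v/2}\tau .$$

*If $M$ is fixed, then*

$$\Phi(\tau)\sim\kappa_MM^{(M-2)/2}\,W^{-(M-1)/2}e^{-(W^2+2W)/(2V)},\qquad We^W=2V\chi\tau .$$

The proof, in Appendices A and B, uses nothing from the rest of Section 3. By (a), $\Phi$ decays faster than every power of $\tau$, uniformly in $M$. Since $\|b\|_8^8\le\Phi^{1/2}\|b\|_{14}^7$, it follows that

$$\|b(\tau)\|_8\le C(1+\tau)^{-4}.\tag{12}$$

### 3.3. Steady state

The error of any zero-sum copy of (3) obeys $u_{k+1}=u_k+\beta x_k[y_k-\sigma(z_k+x_k^{\mathsf T}u_k)]$. Write $U=x^{\mathsf T}u$.

**Lemma 1.** *For $0<\beta\le1$, the Markov chain $(\theta^*,u_k)$ has an invariant law whose first marginal is the law of $\theta^*$ and under which*

$$\|u\|_q\le C_q\sqrt\beta\quad(q\ge1),\qquad\|u\|_2^2=\frac{n\beta}{2M}+O(\beta^{3/2}),\qquad\mathbb E[wU^2]=\bar h\beta+O(\beta^{3/2}).\tag{13}$$

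*For every zero-sum vector $f=f(\theta^*)$ with all moments finite,*

$$|\mathbb Ef^{\mathsf T}u|\le CM\beta\|f\|_3.\tag{14}$$

*Proof.* Write $\Delta=\Delta_z(U)$, and let $q\ge4$ be even. We have $|u_i^{q-1}-u_j^{q-1}|\ge2^{2-q}|U|^{q-1}$. By Taylor's formula, (5) and (7), the expected one-step change of $\sum_mu_m^q$ is at most

$$\beta\,\mathbb E\Big[-c\,\frac{w|U|^q}{1+|U|}+C\beta|U|^{q-2}+C\beta^{q-1}\Big].$$

The second term is at most half the size of the first unless $|U|\le C\sqrt\beta/w$. In that case it is at most $C\beta^{q/2}w^{2-q}$.

Start from $u_0=0$ and sum over time. Every time average of $\mathbb E[w|U|^q/(1+|U|)]$ is then at most $C\beta^{q/2}$. Since $\beta\le1$, the time averages of $\mathbb E[w|U/\sqrt\beta|^{q-1}]$ are bounded. By Cauchy–Schwarz, so are those of $\mathbb E|U/\sqrt\beta|^{(q-1)/2}$.

The time-averaged laws are therefore tight. The chain is Feller, so any weak limit is invariant. It has the required marginal and inherits the moment bounds. This proves the first claim in (13).

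Stationarity of $|u|^2$ gives $\mathbb E[U\Delta]=\beta\,\mathbb E[w+\Delta^2]$. With (5), this proves the third claim.

Let $H=\mathbb E_x[wxx^{\mathsf T}]$, with pseudoinverse $H^+$. For zero-sum $f$, apply the identity in (7) to $f$ and $H^+f$. Cauchy–Schwarz gives

$$f^{\mathsf T}H^+f\le\tfrac{n^2}4\,\mathbb E_x[(x^{\mathsf T}f)^2/w].\tag{15}$$

If $f$ is a function of $(\theta^*,u)$, then (15) and Hölder's inequality give $\mathbb Ef^{\mathsf T}H^+f\le Cn^2\|f\|_3^2$. Consequently,

$$\mathbb E|(x^{\mathsf T}H^+f)(\Delta-wU)|\le(\mathbb Ef^{\mathsf T}H^+f)^{1/2}(\mathbb E[U^4/w])^{1/2}\le Cn\beta\|f\|_3.\tag{16}$$

Also $\mathbb E_x[(x^{\mathsf T}H^+f)wU]=f^{\mathsf T}u$. For $f=f(\theta^*)$, stationarity of $f^{\mathsf T}H^+u$ gives $\mathbb E[(x^{\mathsf T}H^+f)\Delta]=0$. Thus (16) proves (14).

Finally, stationarity of $u^{\mathsf T}H^+u$ gives

$$2\,\mathbb E[(x^{\mathsf T}H^+u)\Delta]=\beta\,\mathbb E[x^{\mathsf T}H^+x\,(w+\Delta^2)].$$

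By (16), the left side is $2\mathbb E|u|^2+O(n\beta^{3/2})$. On the right, $\mathbb E_x[w\,x^{\mathsf T}H^+x]=\operatorname{tr}(H^+H)=n$. At most $4n$ of the $Mn$ scheduling vectors are not orthogonal to a given one, so (15) bounds the $L^2$ norm of $x^{\mathsf T}H^+x$ by $Cn$. The right side is therefore $n\beta+O(n\beta^2)$, which proves the second claim. ∎

### 3.4. Mean-square deviation and mean loss

**Theorem 2.** *Let $M\ge2$, $0<\beta\le1$ and $k\ge0$. Put $\tau=\beta t$ and $R=\sqrt\beta+(1+\tau)^{-1}$. Then*

$$\Big|\frac{\bar d_k}M-\Phi(\tau)-\frac{n\beta}{2M}\Big|\le CR\Big(\beta+\sqrt{\beta\Phi(\tau)}\Big),\tag{17}$$

$$\Big|\bar\ell_{\mathrm{ex},k}-\Omega(\tau)-\frac{\bar h\beta}2\Big|\le CR\Big(\beta+\sqrt{\beta\Omega(\tau)}\Big).\tag{18}$$

*In particular, as $\beta\to0$, uniformly in $M$ and $k$,*

$$\frac{\bar d_k}M\sim\Phi(\tau)+\frac{n\beta}{2M},\qquad\bar\ell_{\mathrm{ex},k}\sim\Omega(\tau)+\frac{\bar h\beta}2.\tag{19}$$

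*Proof.* Drive (3) and the stationary chain of Lemma 1 by the same games. Let $\gamma=2\beta/n$, so that $\tau=k\gamma$, and define $\zeta_k$ by

$$\theta_k-\theta^*=b(k\gamma)+u_k+\zeta_k .$$

Thus $\zeta_0=-u_0$. We first show that

$$\|\zeta_k\|_4\le C\sqrt\beta,\qquad\|\zeta_k\|_2\le CR\sqrt\beta.\tag{20}$$

*Step 1: recursion for the remainder.* Omit the index $k$ and put

$$Z=x^{\mathsf T}\zeta,\qquad A=\Delta_{z+B+U}(Z),\qquad F=\Delta_{z+U}(B),\qquad F_0=\Delta_z(B).$$

The outcome $y_k$ cancels, and $\zeta_{k+1}=\tilde\zeta+D$ with

$$\tilde\zeta=\zeta-\beta xA,\qquad D=-\beta xF-[b((k+1)\gamma)-b(k\gamma)].$$

Since $0\le\beta A/Z\le1/4$, passing from $\zeta$ to $\tilde\zeta$ partially averages two coordinates. It does not increase any $\ell^q$ norm.

Let $\mu_k=\|b(k\gamma)\|_8$ and $q\in\{2,4\}$. The increment of $b$ has $\|\cdot\|_q$-norm at most $\gamma\mu_k$. It differs from $-\beta\mathbb E_x[xF_0]$ by at most $\gamma^2\mu_k$ in that norm. Moreover, $|F|\le|B|$ and $|F-F_0|\le|B||U|$. A given team plays with probability $2/M$, and $2\beta/M\le\gamma\le2\beta$. Hence

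$$\|\mathbb E_xD\|_q\le C\gamma\sqrt\beta\,\mu_k,\qquad\|D\|_q^q\le C\gamma\beta^{q-1}\mu_k^q .$$

Coordinatewise, Taylor's formula gives

$$(\tilde\zeta+D)^q\le\tilde\zeta^q+q\zeta^{q-1}D+q(\tilde\zeta^{q-1}-\zeta^{q-1})D+C\tilde\zeta^{q-2}D^2+CD^q .$$

The third term involves only the two playing teams, for which $|\tilde\zeta_m^{q-1}-\zeta_m^{q-1}|\le C\beta(|\zeta_i|+|\zeta_j|)^{q-1}$. Average over coordinates and take expectations. By Hölder's inequality, the last four terms are bounded by constant multiples of

$$\gamma\sqrt\beta\,\mu_k\|\zeta\|_q^{q-1},\qquad\gamma\beta\mu_k\|\zeta\|_q^{q-1},\qquad\gamma\beta\mu_k^2\|\zeta\|_q^{q-2},\qquad\gamma\beta^{q-1}\mu_k^q .$$

Therefore

$$\|\zeta_{k+1}\|_q^q\le\|\tilde\zeta\|_q^q+C\gamma\mu_k\big(\beta^{q/2}+\|\zeta_k\|_q^q\big).\tag{21}$$

By (12), $\sum_k\gamma\mu_k\le C$. Gronwall's inequality now proves the first bound in (20).

*Step 2: decay of the remainder.* We have $|\tilde\zeta|^2\le|\zeta|^2-\beta AZ$. Fix $T\ge1$. On the event

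$$|z|+|B|\le\ln T,\qquad|U|+|Z|\le1,$$

the bound (5) gives $AZ\ge cZ^2/T$. The complementary event has probability at most $C(T^{-8}+\beta^2)$. By Cauchy–Schwarz and Step 1, its contribution to $\mathbb EZ^2$ is at most $C\beta(T^{-4}+\beta)$.

Put $N_k=\|\zeta_k\|_2^2/\beta$, which is bounded by Step 1. Since $\beta/M\ge\gamma/4$, (21) yields

$$N_{k+1}\le\Big(1-\frac{c\gamma}T\Big)N_k+\frac{C\gamma}T(T^{-4}+\beta)+C\gamma\mu_k .$$

Iterate from $\lfloor k/2\rfloor$ to $k$ with $T=\sqrt{1+\tau}$, and use (12). This gives $N_k\le C(\beta+(1+\tau)^{-2})$ and completes (20).

*Step 3: the MSD.* Expand $\|b+u+\zeta\|_2^2$. Apply (13) to $\|u\|_2^2$, and (12) and (14) to $\mathbb Eb^{\mathsf T}u$. The terms containing $\zeta$ are bounded by (20) and Cauchy–Schwarz. This gives (17).

*Step 4: the loss.* With $s=U+Z$,

$$K_z(B+s)=K_z(B)+F_0s+K_{z+B}(s),\qquad K_{z+B}(s)=\tfrac12ws^2+O(|B|s^2+|s|^3).$$

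By (12), (13) and (20), $\mathbb EK_{z+B}(s)=\bar h\beta/2+O(R\beta)$. By (14), $\mathbb E[F_0U]=-\frac2n\mathbb E[b'^{\mathsf T}u]=O(R\beta)$. By (5) and (20), $|\mathbb E[F_0Z]|\le CR\sqrt{\beta\Omega}$. This gives (18).

For (19), note that $R$ is small when $\beta$ is small and $\tau$ is large. For bounded $\tau$, the errors are $O(\sqrt\beta)$, while $\Phi$ and $\Omega$ are bounded below by (10), (11) and monotonicity. ∎

## 4. Discussion

### 4.1. Time constants and convergence

Theorems 1 and 2 confirm the small-step steady-state values of [2]. They also show that the transient has no time constant, since $\ln\Phi(\tau)\sim-(\ln\tau)^2/(2V)$. This is consistent with the exponential convergence in [10], whose rate depends on the skills and can be arbitrarily small.

Fix $a>1$, and let $t_{\mathrm c}$ be the first value of $t$ with $\bar d_k\le a\,n\beta/2$. By (19) and Theorem 1(b), $\beta t_{\mathrm c}$ is asymptotic to the solution of $\Phi(\tau)=\beta$ as $\beta\to0$. Define $W$ by $We^W=2V\chi S_*\tau$. By (A.1), this equation reads $(W^2+2W)/(2V)=\ln(1/\beta)+O(\ln W)$. Hence $W=\sqrt{2V\ln(1/\beta)}-1+o(1)$, and

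$$t_{\mathrm c}\sim\frac1{e\chi S_*\beta}\sqrt{\frac{\ln(1/\beta)}{2V}}\;e^{\sqrt{2V\ln(1/\beta)}}.\tag{22}$$

The model (1) predicts only $\ln(1/\beta)/(2\bar h\beta)$.

### 4.2. Optimum step-size value

**Theorem 3.** *Let $\beta_{\mathrm o}$ minimize $\bar d_k$, and let $\beta_\ell$ minimize $\bar\ell_{\mathrm{ex},k}$, over all $\beta>0$. As $t\to\infty$, uniformly in $M\ge2$,*

$$\beta_{\mathrm o}\sim\frac1{\chi S_*e^{1+V}}\sqrt{\frac{\ln t}{2V}}\;\frac{e^{\sqrt{2V\ln t}}}t,\qquad\beta_\ell\sim e^{-V}\beta_{\mathrm o},\tag{23}$$

$$\min_\beta\bar d_k\sim n\beta_{\mathrm o}/2,\qquad\min_\beta\bar\ell_{\mathrm{ex},k}\sim\bar h\beta_\ell/2 .$$

*Here $S_*\in[1,e^{v/2}]$ is evaluated at the solution of $\Phi(\tau)=\tau/t$. It tends to $1$ if $M/\sqrt{\ln t}\to0$, and to $e^{v/2}$ if $M/\sqrt{\ln t}\to\infty$.*

*Proof.* We first exclude large steps. Let $l<k$ be the last game involving either team of game $k$. For $t\ge1$, it exists with probability at least $1-e^{-1/2}$.

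Condition on the skills, the schedule and all outcomes other than $y_l$. Then $x_k^{\mathsf T}\theta_k$ takes two values at least $\beta$ apart, each with probability at least $\sigma'(z_l)$. By (5), $K_z(s)\ge\sigma'(z)s^2/(2+2|s|)$. Given the schedule, Jensen's inequality gives $\mathbb E[\sigma'(z_k)\sigma'(z_l)]\ge c$. Since also $K_z(s)\le s^2/8$,

$$\bar d_k/M\ge\bar\ell_{\mathrm{ex},k}\ge c\beta^2/(1+\beta)\qquad\text{for all }\beta>0 .$$

For $\beta=t^{-1/2}$, both criteria tend to zero by (19). Thus, for large $t$, minimizers exist by continuity. They tend to zero, so (19) applies to them.

Let $\hat\tau$ solve $\Phi(\hat\tau)=\hat\tau/t$, and put $\hat L=\ln\hat\tau$. By (10), $\hat\tau\to\infty$. Theorem 1 gives

$$\Phi(a\hat\tau)=\frac{\hat\tau}t\,e^{-(\hat L/V)(\ln a+o(1))},\qquad\Omega(a\hat\tau)=\frac{\hat\tau}t\,e^{-(\hat L/V)(\ln a+V+o(1))}.$$

So $\Phi(a\hat\tau)$ is much larger than $\hat\tau/t$ for fixed $a<1$, and much smaller for fixed $a>1$. For $\Omega$, the threshold is $a=e^{-V}$. Both functions are monotone, so (19) gives $\beta_{\mathrm o}\sim\hat\tau/t$, $\beta_\ell\sim e^{-V}\hat\tau/t$, and the stated minima.

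Finally, write $\hat\tau=We^W/(2V\chi S_*)$. By (A.1), the equation for $\hat\tau$ becomes

$$\frac{W^2+2W}{2V}+W=\ln t+O(\ln W).$$

Hence $W=\sqrt{2V\ln t}-1-V+o(1)$, which proves (23). Since $\hat L\sim\sqrt{2V\ln t}$, the limits of $S_*$ follow from Theorem 1(a). ∎

Under the approximations of [2, Sec. 4.5], the two criteria have the same optimum. By (23), they do not in the exact model. The closed-form rule proposed there also keeps $\beta t$ bounded as $t\to\infty$. By (10) and (19), its MSD per team then stays bounded away from zero.

## 5. Concluding remarks

We have determined the small-step learning curves of the unmodified Elo algorithm with Gaussian skills. The main conclusions are these:

- The MSD per team is asymptotically the sum of the transient $\Phi(\beta t)$ and the floor $(M-1)\beta/(2M)$, for every league size and tournament length.
- The late transient is due to exceptionally strong or weak teams, and it decays more slowly than any exponential.
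- The best constant step gives an MSD per team that exceeds $1/t$ by more than any power of $\ln t$.
- Prediction calls for a smaller step than estimation of the skills.

The results have limits. As in [2], the pairings are independent, so fixed round-robin calendars are not covered. The constant in Theorem 2 is not explicit. The closed forms (2), (22) and (23) require $\ln\tau$ to be large. For short seasons, $\Phi$ and $\Omega$ should instead be computed from (8).

## Appendix A. Determination of $\Psi$

Let $We^W=Vy$ and $Q=(W^2+2W)/(2V)$. Shifting the Gaussian variable by $W$, as in [13], gives

$$\Lambda_V(y)=e^{-Q}\,\mathbb E\exp\Big[-\frac WV(e^X-1-X)\Big]\sim W^{-1/2}e^{-Q}\qquad(y\to\infty).\tag{A.1}$$

The last step is Laplace's method, and it is uniform for $V\in[v,2v]$. Note that $W\sim\ln y$, and that $dQ/d\ln y=W/V$ is increasing.

Put

$$g=\xi_1-\operatorname{avg}_{j\ge2}\xi_j,\qquad f_j=\xi_j-\operatorname{avg}_{l\ge2}\xi_l,\qquad S=\operatorname{avg}_{j\ge2}e^{f_j}.$$

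Then $\lambda=\chi Se^{-g}$. The variable $g$ has law $\mathcal N(0,V)$ and is independent of $(f_j)_{j\ge2}$. Also $S\ge1$ and $\mathbb ES\le e^{v/2}$. Since $\Lambda_V$ is convex and decreasing,

$$\Lambda_V(2\chi e^{v/2}\tau)\le\Psi(\tau)=\mathbb E\Lambda_V(2\chi S\tau)\le\Lambda_V(2\chi\tau).\tag{A.2}$$

This defines $S_*$ and gives $\ln\Psi\sim-L^2/(2V)$. By (A.1) and (A.2), values $S>2e^{v/2}$ contribute $o(\Psi)$. Applying (A.1) to the other values gives

$$\ln\Psi(a\tau)-\ln\Psi(\tau)=-(L/V)(\ln a+o(1)).\tag{A.3}$$

For $0<s<1$, Jensen's inequality gives $\Psi((1-s)\tau)\le\Psi(\tau)^{1-s}$ and $\Psi((1+s)\tau)\ge\Psi(\tau)^{1+s}$. Therefore

$$\Psi\big((1+O(L^{-3}))\tau\big)\sim\Psi(\tau).\tag{A.4}$$

*Small leagues.* For each $a>1$, we have $\Pr\{S\le a\}\ge c_a^M$, as is seen by confining every $\xi_j$ to a short interval. If $M=o(L)$, then $\Psi\ge e^{-o(L)}\Lambda_V(2\chi a\tau)$. By (A.1), $S_*\to1$.

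Now fix $M$, and put $y=2\chi\tau$. The ratio $\Lambda_V(yS)/\Lambda_V(y)$ is at most $CS^{-W/V}$. It is asymptotic to $S^{-W/V}$ when $\ln S=O(1/W)$. Moreover, $\ln S=|f|^2/(2n)+O(|f|^3)$ and $\ln S\ge c_M\min(|f|^2,1)$. Rescaling $f$ by $\sqrt W$ and using dominated convergence gives

$$\frac{\Psi(\tau)}{\Lambda_V(2\chi\tau)}\sim\mathbb Ee^{-W|f|^2/(2nV)}=(1+W/M)^{-(M-2)/2}.$$

*Large leagues.* Let $Y=\max(v/2-\ln S,0)\in[0,v/2]$. Chernoff's bound for the lower tail of $\operatorname{avg}_{j\ge2}e^{\xi_j}$ and the Gaussian bound for $\operatorname{avg}_{j\ge2}\xi_j$ give $\Pr\{Y>s\}\le2e^{-cns^2}$. By (A.1),

$$0\le\ln\frac{\Psi(\tau)}{\Lambda_V(2\chi e^{v/2}\tau)}\le o(1)+\ln\mathbb Ee^{CLY}\le o(1)+C\Big(\frac L{\sqrt n}+\frac{L^2}n\Big).$$

If $M/L\to\infty$, this is $o(L)$, so $S_*\to e^{v/2}$. If $M/L^2\to\infty$, it is $o(1)$. In that case, replacing $V$ by $v$ changes $Q$ by $O(L^2/n)=o(1)$, so

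$$\Psi(\tau)\sim\Lambda_v(2\chi e^{v/2}\tau).\tag{A.5}$$

Parts (a)–(c) of Theorem 1 therefore follow from (11).

## Appendix B. Determination of (11)

### B.1. Preliminaries

It suffices to consider sequences $(\tau,M)$ with $\tau\to\infty$. After passing to a subsequence, one of the following holds:

- **(I)** $M$ is constant.
- **(II)** $M\to\infty$ and $\ln M=o(L^2)$.
- **(III)** $\ln M\ge c_1L^2$ for some $c_1>0$.

Below, $r$ denotes time and $\delta\in(0,0.1]$ is a sufficiently small constant. Constants may also depend on $\delta$, on $c_1$, and in case (I) on $M$.

Call a quantity *negligible* if it is at most $e^{-cL^2}\Psi(\tau)$ for some $c>0$. All moments of $b_i$ are bounded and $\ln\Psi=O(L^2)$. By Hölder's inequality with a large exponent, an event of negligible probability contributes negligibly to $\Phi$.

Let $J_0\subset J$ be sets of teams such that $a_{ij}\ge a$ for $i\in J$ and $j\in J_0$. Let $\omega=\operatorname{osc}_Jb$, and let $i,l$ attain the maximum and the minimum of $b$ on $J$. By (9), for almost every $r$,

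$$\omega'\le-\frac{a|J_0|}M\,\omega+\frac1M\sum_{j\notin J}\big[a_{ij}(b_j-b_i)-a_{lj}(b_j-b_l)\big].\tag{B.1}$$

**Lemma 2.** *Let $\mathcal E$ be an event with $\mathbb E[e^{-2\lambda\tau};\mathcal E^c]=o(\Psi)$, and let $\tau_1\le\tau^{0.7}$. Suppose that, uniformly on $\mathcal E$, a function $\varepsilon$ satisfies*

$$\varepsilon(\tau_1)\in[L/10,3L],\qquad\varepsilon'=-(1+O(\tau^{-0.3}))\,\lambda\,(e^\varepsilon-1)\quad\text{on }[\tau_1,\tau].$$

*Then $\mathbb E[\varepsilon(\tau)^2;\mathcal E]\sim\Psi(\tau)$. The same holds with $\lambda$ replaced by $\lambda_\infty=\chi e^{v/2-\xi_1}$ and $\Psi$ by $\mathbb Ee^{-2\lambda_\infty\tau}$.*

*Proof.* Integrating $(\ln(1-e^{-\varepsilon}))'=\varepsilon'/(e^\varepsilon-1)$ gives

$$1-e^{-\varepsilon(\tau)}=(1+o(1))\exp[-\lambda\tau(1+O(\tau^{-0.3}))].$$

On $\{\lambda\tau\ge\sqrt L\}$, the left side is asymptotic to $\varepsilon(\tau)$. On the complement, $\varepsilon(\tau)\le3L$, and by (A.3),

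$$\Pr\{\lambda\tau<\sqrt L\}\le e^{4\sqrt L}\,\Psi(2\tau)\le e^{-cL}\Psi(\tau).$$

The upper bound now follows from (A.4). For the lower bound, put $\mathcal E'=\mathcal E\cap\{\lambda\tau\ge\sqrt L\}$ and $s=L^{-3}$. By Jensen's inequality,

$$\mathbb E[e^{-2\lambda\tau(1+s)};\mathcal E']\ge\mathbb E[e^{-2\lambda\tau};\mathcal E']^{1+s}\sim\Psi(\tau).$$

Since (A.3) and (A.4) also hold for $\lambda_\infty$, the same proof covers that case. ∎

### B.2. Cases (I) and (II)

*Step 1: reduction to one exceptional team.* Let $g_i=\xi_i-\operatorname{avg}_{j\ne i}\xi_j$, and define

$$\mathcal E_i^\pm=\{0.9L\le\pm g_i\le2L,\ \operatorname{osc}_{j\ne i}\xi_j\le L/100\}.$$

The oscillation here is independent of $g_i$. It exceeds $L/100$ with probability at most $M^2e^{-c_0L^2}$, where $c_0$ depends only on $v$. Hence

$$\Pr\{|g_i|\ge(1-\delta)L,\ \text{neither }\mathcal E_i^+\text{ nor }\mathcal E_i^-\}\le2e^{-2L^2/V}+2M^2e^{-(1-\delta)^2L^2/(2V)-c_0L^2}.\tag{B.2}$$

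For small $\delta$, this is negligible even after summation over $i$.

Now suppose that $|g_i|<(1-\delta)L$ for all $i$. We claim that $\operatorname{avg}b(\tau)^2\le e^{-\tau^c}$ outside an event of negligible probability.

In case (I), sort the skills. A gap of length at least $(1-\delta)L$ cannot split off a single team. If it splits the league into two groups of at least two teams, their means differ by at least $(1-\delta)L$. For each such split, this difference has variance at most $vM/(2M-4)\le3V/4$, so the event has negligible probability.

Otherwise all gaps are shorter than $(1-\delta)L$, and $\operatorname{osc}b\le ML$. Then (9) gives $a_{ij}\ge c\tau^{-1+\delta}/L$ for consecutive teams. The Poincaré inequality on a path shows that $|b|^2$ decays at a rate of this order, which proves the claim.

In case (II), let $J_0=\{j:|\xi_j|\le\delta L/4\}$. Outside an event of probability $e^{-cML^2}$, which is negligible, $|J_0|\ge M/2$ and $|\bar\xi|\le\delta L/4$. Since $\xi_i-\bar\xi=ng_i/M$, every skill is then within $(1-\delta/2)L$ of every skill in $J_0$, and $\operatorname{osc}b\le2L$. The claim follows from (B.1), with $J$ the whole league and $a=c\tau^{-1+\delta/2}/L$.

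*Step 2: the flow on $\mathcal E_1^+$.* Let $J=\{2,\dots,M\}$ and put

$$\omega=\operatorname{osc}_Jb,\qquad G=\vartheta_1-\operatorname{avg}_J\vartheta,\qquad\varepsilon=g_1-G=\operatorname{avg}_Jb-b_1 .$$

For $j\in J$, let $\tilde b_j=b_j-\operatorname{avg}_Jb$. Because the ratings sum to zero,

$$-\varepsilon'=G'=\operatorname{avg}_{j\in J}[p(\vartheta_j-\vartheta_1)-p(\xi_j-\xi_1)]=\operatorname{avg}_{j\in J}a_{1j}(\varepsilon+\tilde b_j).\tag{B.3}$$

We have $\operatorname{osc}b\le3L$. By (9), the first term of (B.1), with $J_0=J$, is at most $-\tau^{-0.02}\omega$.

If $\omega>L/100$, the extremal teams $i,l$ of (B.1) satisfy $\vartheta_i>\vartheta_l$. The bracket in (B.1) then equals

$$p(\xi_i-\xi_1)-p(\xi_l-\xi_1)-[p(\vartheta_i-\vartheta_1)-p(\vartheta_l-\vartheta_1)]\le\chi\tau^{-0.89},$$

so $\omega'<0$. Thus $\omega\le L/100$ and $\operatorname{osc}_J\vartheta\le L/50$ at all times.

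By (6) and (B.3), $(e^G)'\le\chi\tau^{0.02}$, and $G'\ge c\tau^{-0.52}$ whenever $G\le L/2$. Hence $G\ge L/2$ for $r\ge\tau^{0.55}$. At $\tau_1=\tau^{0.6}$ we have $G\le0.62L+C$, so $\varepsilon(\tau_1)\in[L/10,3L]$.

For $r\ge\tau^{0.55}$, both $\vartheta_j-\vartheta_1$ and $\xi_j-\xi_1$ are at most $-0.48L$. Therefore $a_{1j}\le\chi\tau^{-0.48}$. Since $b_l\le\operatorname{avg}_Jb\le b_i$, (B.1) and (B.3) give

$$\omega'\le-\tau^{-0.02}\omega+\chi\tau^{-0.48}|\varepsilon|/M,\qquad|\varepsilon'|\le\chi\tau^{-0.48}(|\varepsilon|+\omega).\tag{B.4}$$

The first inequality, together with $|\varepsilon|\le3L$ and $M\le e^{L^2}$, shows that

$$\omega\le\tau^{-0.4}\varepsilon/M\tag{B.5}$$

holds strictly at $\tau_1$.

This bound persists. While $\omega\le\varepsilon$, the second inequality in (B.4) keeps $\varepsilon$ positive. If also $\omega\ge\tau^{-0.4}\varepsilon/M$, the derivative of $\omega-\tau^{-0.4}\varepsilon/M$ is at most $(\varepsilon/M)(-\tau^{-0.42}+3\chi\tau^{-0.48})<0$.

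Now (6), (B.3) and (B.5) give, on $[\tau_1,\tau]$,

$$\varepsilon'=-(1+O(\tau^{-0.48}))\,\chi\operatorname{avg}_{j\in J}e^{\xi_j-\xi_1}(e^{\varepsilon+\tilde b_j}-1)=-(1+O(L\tau^{-0.4}))\,\lambda\,(e^\varepsilon-1).$$

If $g_1<(1-\delta)L$, then $\lambda\tau\ge\tau^\delta$. With (B.2), this shows that $\mathbb E[e^{-2\lambda\tau};(\mathcal E_1^+)^c]$ is negligible. Lemma 2 gives $\mathbb E[\varepsilon(\tau)^2;\mathcal E_1^+]\sim\Psi(\tau)$.

*Step 3: summation.* On $\mathcal E_1^+$, (B.5) gives

$$|b|^2=\frac nM\varepsilon^2+\sum_{j\in J}\tilde b_j^2=(1+o(1))\frac nM\varepsilon^2 .$$

The flow is equivariant under permutations and under $\xi\mapsto-\xi$. For $M\ge3$, the $2M$ events $\mathcal E_i^\pm$ are disjoint. For $M=2$, there are two distinct events, and they are disjoint. Summing and dividing by $M$ gives $\Phi\sim\kappa_M\Psi$.

### B.3. Case (III)

Let $\varphi(s)=\mathbb E\,p(\xi_1-s)$, and for $\alpha\in[1/2,1)$ put

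$$\rho_\alpha=\operatorname{avg}_j(1+|\xi_j|)\,\mathbf 1\{|\xi_j|>\alpha L\}.$$

Fix $c_2>0$ with $2c_2<\min(c_1/3,1/(8v))$. Let $\mathcal G$ be the event that all of the following hold:

- $J_0=\{j:|\xi_j|\le2\sqrt v\}$ contains at least half of the teams.
- $\operatorname{avg}\cosh(2\xi_j)\le e^{2v}+1$.
- $|\bar\xi|$, $\rho_{1/2}$ and $\sup_s|\operatorname{avg}_jp(\xi_j-s)-\varphi(s)|$ are each at most $e^{-2c_2L^2}$.

An average of $M$ independent copies of a variable with all moments bounded deviates from its mean by more than $M^{-1/3}$ with probability at most $C_qM^{-q}$, for every $q$. The Dvoretzky–Kiefer–Wolfowitz inequality gives the same bound for the supremum, because $p$ is monotone and bounded. So $\Pr(\mathcal G^c)$ is negligible.

*Step 1: ordinary teams.* Work on $\mathcal G$ with $J=\{j:|\xi_j|\le\alpha L\}$. Each bracket in (B.1) is at most $2$, so $\omega'\le2\rho_\alpha$ and $\omega\le2L+2$ on $[0,\tau]$. We may therefore take $a=c\tau^{-\alpha}/L$ in (B.1).

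Outside $J$, we have $|b_j(r)|\le|\xi_j|+1+\tau$. Since $\sum_jb_j=0$, this gives $|\operatorname{avg}_Jb|\le C\tau\rho_\alpha$. Consequently, for $r\le\tau$,

$$\max_{j\in J}|b_j(r)|+\operatorname{avg}_j|b_j(r)|\le C\tau\rho_\alpha+CL\exp(-cr\tau^{-\alpha}/L).\tag{B.6}$$

Take $\alpha=1-\delta$ and $r=\tau$. By independence of the skills,

$$\mathbb E\rho_\alpha^2\le e^{o(L^2)}\big(e^{-\alpha^2L^2/v}+e^{-\alpha^2L^2/(2v)-c_1L^2}\big).$$

For small $\delta$, the right side is negligible even after multiplication by $\tau^2$. The event $|\xi_1|>2L$ also has negligible probability. By symmetry,

$$\Phi=\mathbb E\,b_1(\tau)^2=2\,\mathbb E[b_1(\tau)^2;\mathcal E]+o(\Psi),\qquad\mathcal E=\mathcal G\cap\{(1-\delta)L<\xi_1\le2L\}.$$

*Step 2: an exceptional team.* Let $\tau_0=\tau^{0.6}$. By (8) and (B.6) with $\alpha=1/2$, on $\mathcal E$ and for $r\in[\tau_0,\tau]$,

$$\vartheta_1'=\varphi(\vartheta_1)-\varphi(\xi_1)+O(\tau e^{-2c_2L^2}).$$

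Let $\psi'=\varphi(\psi)-\varphi(\xi_1)$ with $\psi(\tau_0)=\vartheta_1(\tau_0)$, and put $\varepsilon=\xi_1-\psi$. Since $\varphi$ is decreasing, $b_1(\tau)=-\varepsilon(\tau)+O(e^{-c_2L^2})$. For small $\delta$, the quantity $\Pr(\mathcal E)e^{-2c_2L^2}$ is negligible, so this error may be dropped.

By (6), both $\varphi(s)$ and $-\varphi'(s)$ equal $\chi e^{v/2-s}(1+O(e^{-s}))$, and $\varphi(s)\le\chi e^{v/2-s}$. The monotonicity of convex sums of $b$ gives, on $\mathcal G$,

$$(e^{\vartheta_1})'\le\chi\operatorname{avg}e^{\theta_j^*+b_j}\le\chi\big(\operatorname{avg}e^{2\theta_j^*}\big)^{1/2}\big(\operatorname{avg}e^{-2\theta_j^*}\big)^{1/2}\le C .$$

Likewise $(e^\psi)'\le C$. Hence $\psi(\tau_1)\le0.7L+C$ at $\tau_1=\tau^{0.7}$.

In the other direction, $\psi(\tau_0)\ge-\tau_0$. We have $\psi'\ge c$ while $\psi\le0$, and $\psi'\ge c\tau^{-1/2}$ while $\psi\le L/2$. Thus $\psi\ge L/2$ from $\tau_1$ onward. It follows that $\varepsilon(\tau_1)\in[L/10,3L]$ and

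$$\varepsilon'=-(1+O(\tau^{-1/2}))\,\lambda_\infty(e^\varepsilon-1)\qquad\text{on }[\tau_1,\tau].$$

Outside $\mathcal E$, either $\lambda_\infty\tau\ge\tau^\delta$ or an event of negligible probability occurs. Lemma 2 and (A.5) now give $\Phi\sim2\Psi\sim\kappa_M\Psi$. This completes the proof of the first relation in (11).

### B.4. The loss

For all $z$ and $s$,

$$K_z(s)\le s\Delta_z(s)\le C(1+|s|)K_z(s).\tag{B.7}$$

The first inequality follows from the monotonicity of $\Delta_z$. For the second, take $s>0$ by symmetry and put $s_0=\min(s/2,1)$. Since $|\sigma''|\le\sigma'$, we have $\Delta_z(s)\le(1+e)\Delta_z(s-s_0)$. Also $K_z(s)\ge s_0\Delta_z(s-s_0)$, and the two bounds combine to give (B.7).

By (10) and (B.7), $\Omega\le-2\Phi'$. Integrate over $[(1-L^{-3})\tau,\tau]$, and use (A.4) and the monotonicity of $\Omega$. This gives $\Omega(\tau)\le CL^3\Phi(\tau)/\tau$.

Conversely, split according to whether $|B|\le L^2$. The exponential moments of $B$ give $-\Phi'(r)\le CL^2\Omega(r)+C_qe^{-qL^2}$ for every $q$. Integrate over $[\tau,2\tau]$, take $q$ large, and use $\Phi(2\tau)=o(\Phi(\tau))$, which follows from (A.3). This gives $\Omega(\tau)\ge c\,\Phi(\tau)/(L^2\tau)$ and completes the proof of Theorem 1. ∎
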